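\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Cu}{\overline{C}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Exact Stability Conditions for Parallel Fluid Queues with Markovian Capacities and Monotone Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
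This note considers parallel fluid queues whose capacities follow a finite irreducible Markov chain and whose inflows are set by a continuous, monotone routing policy. Jin and Amin gave a necessary condition for stability and a separate sufficient one, which consists of a nominal mode and a bilinear matrix inequality. We replace the matrix inequality by an exact threshold, for any number of servers and modes. The threshold $C$ is the least throughput obtained by saturating one server. It also equals a minimum over cuts, and under demand $A$ the total queue grows at rate $(A-C)^+$. Stability in total variation always requires $A<C$. If a nominal mode exists, or if the fluctuations satisfy a nondegeneracy condition, then $A<C$ is also sufficient and the convergence is exponential. Without either hypothesis, the state converges in law to a limit independent of the initial condition if and only if $A<C$ and an observability condition holds. For real-analytic policies, the observability condition can be dropped.
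\end{abstract}

\section{Introduction}

Incidents, weather and equipment failures make the capacity of a traffic link a random process. An operator who splits traffic over parallel links needs to know whether a given routing rule keeps the queues under control. Mean capacities do not settle the matter, because a feedback rule may leave one link idle while another is congested. Jin and Amin \cite{ja} posed this question for their \emph{piecewise-deterministic queueing} (PDQ) model. Their main theorem gives exponential stability when some \emph{nominal} mode empties all queues and a bilinear matrix inequality (BMI) is feasible. They also give a necessary condition, and an exact criterion for two modes when the routing ignores the queues. In general the BMI can be far from necessary. In an example below with $n\ge3$ servers, it can certify only demands less than $2^{2-n}$, whereas the system is stable exactly for demands less than $n/2$.

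Related work falls into two groups. The first studies feedback routing in flow networks. Xie and Jin \cite{xj} give separate necessary and sufficient conditions for two links with sensing faults. Tang and Jin \cite{tj} give sufficient conditions for acyclic networks with Markovian disruptions, and design particular controls that attain cut bounds. Tang, Jin and Ozbay \cite{tjo} obtain an exact condition for two links in a discrete-time model of random driver compliance. For constant capacities, Como, Lovisari and Savla \cite{cls} prove a cut criterion and describe the overloaded regime, for monotone policies that send nothing to a fully congested link.

The second group derives stability from monotonicity and saturation, following Loynes \cite{loynes}. Baccelli and Foss \cite{bf} prove a saturation rule for monotone separable networks. Closest to this note is the work of Borst, Jonckheere and Leskel\"a \cite{bjl} on birth-and-death queues with coupled service rates. Assuming monotone rates with uniform limits at infinity, they use partially saturated systems to determine the stability region up to its boundary. We take the idea of saturation from this literature. In the PDQ model, conservation of the routed traffic lets us do without uniform limits and decide the boundary case. To our knowledge, no exact criterion was known for this model under general monotone feedback.

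Section~\ref{sec_model} recalls the model, under the standing assumptions of \cite{ja}: the mode process is irreducible, and the policy is continuous and monotone. In Section~\ref{sec_stab} we define the saturation throughput $C$ and compare it with the demand $A$. Theorem~\ref{thm_C} shows that finite-horizon lower and upper bounds on $C$ meet, and finds the growth rate of the total queue. Theorem~\ref{thm_weak} characterizes convergence in law with no further hypothesis. In particular, it shows that $A=C$ is always unstable. Theorem~\ref{thm_TV} shows that $A<C$ is equivalent to exponential stability in total variation, provided that there is a nominal mode or that the fluctuations are nondegenerate. For mode-independent policies, nondegeneracy holds for almost all capacities as soon as there are more modes than servers.

Finally, Section~\ref{sec_ex} applies these results to logit routing over any number of servers, and determines the exact stability regions in the queue-responsive examples of \cite{ja}. One of these examples shows that $A<C$ alone does not imply convergence in total variation. When both hypotheses of Theorem~\ref{thm_TV} fail, our general characterization covers only convergence in law.

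\section{Piecewise-Deterministic Queueing Model}
\label{sec_model}

Let $\N=\{1,\ldots,n\}$ be the set of servers and $\Q=\real_{\ge0}^n$ the set of queue vectors. We write $|\cdot|$ for the $1$-norm and order vectors componentwise. For $S\subseteq\N$, $x_S$ is the subvector of $x$ indexed by $S$, $\bfe_S$ is the indicator vector of $S$, and $\bfe_k=\bfe_{\{k\}}$.

The \emph{mode} $I(t)$ is a Markov chain on a set $\I$ of size $m$, with rates $\lambda_{ij}$ and generator $\Lambda$. In mode $i$ the servers have capacities (saturation rates) $u^i\in\real_{\ge0}^n$. A constant demand $A\ge0$ is split by a \emph{routing policy} $\phi:\I\times\Q\to\real^n_{\ge0}$. The next two assumptions are those of \cite{ja} and are in force throughout.

\begin{asm}
The chain $I$ is irreducible.
\end{asm}

\begin{asm}
\label{asm_phi}
The policy is continuous in $q$, satisfies $|\phi(i,q)|=A$, and $\phi_k(i,q)$ is non-decreasing in $q_h$ for all $h\ne k$.
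\end{asm}

It follows that $|\phi_S(i,q)|$ is non-decreasing in $q_{S^c}$ and non-increasing in $q_S$. Let $\sfp$ be the stationary law of $I$, and put
\[
\bar u=\sum_i\sfp_iu^i,\qquad v(i,q)=\phi(i,q)-u^i,\qquad \kappa=1+A+\max_i|u^i|.
\]
We write $\PP_i,\E_i$ when $I(0)=i$, and $\PP,\E$ when $I(0)$ has law $\sfp$. The discharge rate of server $k$ is
\[
r_k(i,q)=\begin{cases}u^i_k,&q_k>0,\\ \min\{u_k^i,\phi_k(i,q)\},&q_k=0.\end{cases}
\]

A \emph{signal} is a right-continuous map $\sigma:[0,\infty)\to\I$ with finitely many switches in bounded intervals. It need not respect the transition graph of $I$. A \emph{solution} is an absolutely continuous path in $\Q$ with
\begin{equation}
\dot Q(t)=\phi(\sigma(t),Q(t))-r(\sigma(t),Q(t))\quad\text{for a.e. }t.
\label{eq_dyn}
\end{equation}
Note that $|\dot Q|\le\kappa$. The solution from $q$ is denoted by $Q^{q,\sigma}$ or $Q^q$. Its cumulative inflow and discharge vectors are $X^q(t)=\int_0^t\phi\,ds$ and $Y^q(t)=\int_0^tr\,ds$, so that $Q^q=q+X^q-Y^q$. The PDQ system is the Markov process $(I,Q)$ obtained with $\sigma=I$, and $P_t$ is its transition kernel.

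\begin{dfn}
The PDQ system is \emph{weakly stable} if there is a probability measure $\mu$ such that $P_t((i,q);\cdot)\to\mu$ weakly for every $(i,q)$. It is \emph{stable}, as in \cite{ja}, if the convergence holds in total variation. It is \emph{exponentially stable} if, for some $B,b,c>0$,
\[
\|P_t((i,q);\cdot)-\mu\|_{\mathrm{TV}}\le Be^{b|q|}e^{-ct}\qquad\text{for all }i,q,t.
\]
\end{dfn}

The first lemma collects the pathwise properties that we need. The link between order, conservation and $1$-norm contraction is classical \cite{ct}, and is used for flow networks in \cite{cls}. We include a proof because $r$ is discontinuous and $\phi$ need not be Lipschitz.

\begin{lem}
\label{lem_path}
Equation \eqref{eq_dyn} has exactly one solution for each $q$ and $\sigma$. Moreover:
\begin{enumerate}[(a)]
\item If $q\le q'$, then $r(i,q)\le r(i,q')$, and $Q^q\le Q^{q'}$ and $Y^q\le Y^{q'}$ under a common signal.
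\item $|Q^{q,\sigma}(t)-Q^{q',\sigma'}(t)|\le|q-q'|+2\kappa\,\Leb\{s\le t:\sigma(s)\ne\sigma'(s)\}$.
\item For all modes $i,j$, signals $\sigma$ and $t,\varepsilon>0$, with positive $\PP_i$-probability $I(t)=j$ and $\Leb\{s\le t:I(s)\ne\sigma(s)\}<\varepsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the compact convex set of paths $x:[0,T]\to\Q$ that start at $q$ and have $\kappa$-Lipschitz coordinates. Put $y(t)=q+\int_0^tv(\sigma,x)\,ds$, and map $x$ to the path with coordinates $y_k(t)+\max_{s\le t}(-y_k(s))^+$. This is a continuous self-map, so it has a fixed point $Q$ by Schauder's theorem. Almost everywhere, $\dot Q_k=v_k$ on $\{Q_k>0\}$ and $0=\dot Q_k\ge v_k$ on $\{Q_k=0\}$. Hence $Q$ solves \eqref{eq_dyn}.

For $x,y\in\Q$, let $S=\{k:x_k>y_k\}$ and let $x\vee y$ be the componentwise maximum. Then
\[
|\phi_S(i,x)|\le|\phi_S(i,x\vee y)|\le|\phi_S(i,y)|,\qquad r_S(i,x)=u^i_S\ge r_S(i,y).
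\]
So, for two solutions, $|(x(t)-y(t))^+|$ has non-positive derivative at almost every time at which their signals agree. The same holds with $x$ and $y$ exchanged. At other times $|x-y|$ grows at rate at most $2\kappa$. This gives uniqueness, (b), and the ordering of the queues.

Let $q\le q'$. If $q'_k>0$, then $r_k(i,q')=u_k^i\ge r_k(i,q)$. Otherwise $q_k=q_k'=0$ and $\phi_k(i,q)\le\phi_k(i,q')$. Thus $r(i,\cdot)$ is non-decreasing, which completes (a). For (c), use irreducibility to insert short visits to intermediate modes at the start, at each switch, and at the end.
\end{proof}

By (b), $P_t$ is Feller. By (a), for $q\le q'$,
\begin{equation}
|Y^{q'}(t)|-|Y^q(t)|=|q'-q|-|Q^{q'}(t)-Q^q(t)|.
\label{eq_cons}
\end{equation}
This quantity is non-decreasing in $t$ and lies in $[0,|q'-q|]$.

\section{Exact Stability Conditions for Controlled PDQs}
\label{sec_stab}

This section contains the three main results. We begin with the threshold. To \emph{saturate} a nonempty set $S\subseteq\N$, start from $L\bfe_S$ and let $L\to\infty$. For $T>0$ define
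\begin{equation}
\Cl_S(T)=\lim_{L\to\infty}\frac{\E|Y^{L\bfe_S}(T)|}{T},\qquad
\Cu_S(T)=|\bar u_S|+\lim_{L\to\infty}\frac{\E|X_{S^c}^{L\bfe_S}(T)|}{T}.
\label{eq_bounds}
\end{equation}
Both limits are monotone by Lemma~\ref{lem_path}(a), since $X_{S^c}=Q_{S^c}+Y_{S^c}$ here. The first quantity counts what the unsaturated servers discharge, and the second counts what they receive. The \emph{saturation throughput} is
\begin{equation}
C=\min_{k\in\N}C_{\{k\}},\qquad\text{where }C_S=\sup_{T>0}\Cl_S(T).
\label{eq_C}
\end{equation}
It depends on the policy, and through the policy on $A$. Since $C_S$ increases with $S$, we also have $C=\min_SC_S$.

\begin{thm}
\label{thm_C}
Every PDQ system has the following properties.
\begin{enumerate}[(i)]
\item $\displaystyle C=\min_{\emptyset\ne S\subseteq\N}\ \inf_{T>0}\Cu_S(T)$.
\item From every initial condition, $|Q(t)|/t\to(A-C)^+$ almost surely.
\item If $A<C$, there are $T,b,K>0$ and $\alpha\in(0,1)$ such that
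\begin{equation}
\E_i\,e^{b|Q^q(JT)|}\le\alpha^Je^{b|q|}+K\qquad\text{for all }i,\ q\text{ and integers }J\ge0.
\label{eq_drift}
\end{equation}
\end{enumerate}
\end{thm}

The proof uses the following lemma.

\begin{lem}
\label{lem_add}
As $T\to\infty$, $\Cl_S(T)\to C_S$ and $\Cu_S(T)\to\inf_{T'}\Cu_S(T')$. For each $\eta>0$ there are $T,L>0$ such that
\begin{equation}
\E_i|Y^q(T)|\ge(C_S-\eta)T\qquad\text{for all }i,\ S\ne\emptyset\text{ and }q\ge L\bfe_S.
\label{eq_unif}
\end{equation}
\end{lem}

\begin{proof}
For $L>\kappa T$ we have $Q^{L\bfe_S}(T)\ge(L-\kappa T)\bfe_S$. So the discharge during $[T,T+T']$ is at least that of the solution restarted at time $T$ from $(L-\kappa T)\bfe_S$. Since $I$ is stationary under $\PP$, the function $T\Cl_S(T)$ is superadditive.

Next, $X_h^q=Q_h^q+Y_h^q-q_h$ is non-decreasing in $q_k$ for $k\ne h$. Since $|X^q(t)|=At$, it follows that
\begin{equation}
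|X^q_{S^c}(t)|\ \text{ is non-decreasing in $q_S$ and non-increasing in $q_{S^c}$}.
\label{eq_X}
\end{equation}
So the inflow to $S^c$ during $[T,T+T']$ is at most that of the solution restarted from $(L+\kappa T)\bfe_S$, and $T\Cu_S(T)$ is subadditive. Both functions lie in $[0,\kappa T]$, and Fekete's lemma gives the two limits.

Couple the chain started at $i$ with a stationary chain so that they agree after a time $\tau_i$ of finite mean. Since $|Y^q(T)|=|q|+AT-|Q^q(T)|$, Lemma~\ref{lem_path}(b) shows that $\E_i|Y^q(T)|$ and $\E|Y^q(T)|$ differ by at most $2\kappa\E\tau_i$, for all $q$ and $T$. To obtain \eqref{eq_unif}, take $T$ large, then $L$ large, and use Lemma~\ref{lem_path}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_C}]
\noindent\underline{Part (i)}: From $M\bfe_S$ with $M>\kappa t$, the servers in $S$ work at capacity up to time $t$. Hence
\begin{equation}
\Cu_S(t)-\Cl_S(t)=\lim_{M\to\infty}\frac1t\,\E|Q^{M\bfe_S}_{S^c}(t)|\ge0.
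\label{eq_gap}
\end{equation}
By Lemma~\ref{lem_add}, $\inf_T\Cu_S(T)\ge C_S\ge C$ for every $S$.

For the reverse inequality, let $S$ be maximal under inclusion subject to $C_S=C$. If $S=\N$, then \eqref{eq_gap} vanishes and we are done. Otherwise $\delta=\min_{h\notin S}C_{S\cup\{h\}}-C$ is positive. Fix $\eta>0$, take $T,L$ from \eqref{eq_unif}, and define the monotone limits
\[
\pi_\ell=\lim_{M\to\infty}\PP\Big\{\max_{h\notin S}Q_h^{M\bfe_S}(\ell T)\ge L\Big\}.
\]
If $M\ge L+\kappa JT$, the queues in $S$ stay at least $L$ up to time $JT$. Apply the Markov property and \eqref{eq_unif} on each of the $J$ blocks of length $T$. Use the set $S\cup\{h\}$ if some queue $h\notin S$ is at least $L$ at the start of the block, and the set $S$ otherwise. Letting $M\to\infty$ gives
\[
C\ge\Cl_S(JT)\ge C-\eta+\frac\delta J\sum_{\ell<J}\pi_\ell.
\]
Thus $\liminf_\ell\pi_\ell\le\eta/\delta$. Since $|Q^{M\bfe_S}_{S^c}(t)|\le At$, the difference \eqref{eq_gap} at $t=\ell T$ is at most $nL/(\ell T)+A\pi_\ell$. Therefore $\inf_t\Cu_S(t)\le C+A\eta/\delta$. Now let $\eta\to0$.

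\noindent\underline{Part (ii)}: Fix $\eta>0$ and take $T,L$ from \eqref{eq_unif}. If $|q|\ge nL$, then $q\ge L\bfe_k$ for some $k$, and so
\begin{equation}
\E_i|Q^q(T)|-|q|\le(A-C+\eta)T.
\label{eq_mean}
\end{equation}
Let $W_J$ be the martingale obtained by summing the first $J$ increments of $|Q(\ell T)|$, each minus its conditional mean. It has bounded increments, so $\max_{\ell\le J}|W_\ell|=o(J)$ almost surely. Sum the increments starting one step after the last $\ell<J$ with $|Q(\ell T)|<nL$, or from $0$ if there is none. This yields
\[
|Q(JT)|\le|q|+nL+\kappa T+JT(A-C+\eta)^++2\max_{\ell\le J}|W_\ell|.
\]
As $\eta$ is arbitrary, $\limsup|Q(t)|/t\le(A-C)^+$.

Conversely, fix any $S$ and $T$. By \eqref{eq_X}, for every $q$,
\[
|Q^q_S(T)|-|q_S|\ge AT-\sup_M|X^{M\bfe_S}_{S^c}(T)|-\int_0^T|u_S^{I(s)}|\,ds.
\]
The right side is a bounded function of the mode path alone, with mean $(A-\Cu_S(T))T$. The ergodic theorem over successive blocks gives $\liminf|Q(t)|/t\ge A-\Cu_S(T)$ almost surely under $\PP$, and hence under each $\PP_i$. Part (i) completes the proof.

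\noindent\underline{Part (iii)}: Take $\eta=(C-A)/2$ in \eqref{eq_mean}. For $|q|\ge nL$, the increment $\xi=|Q^q(T)|-|q|$ satisfies $|\xi|\le\kappa T$ and $\E_i\xi\le-\eta T$. For small $b>0$,
\[
\E_ie^{b\xi}\le1-b\eta T+(b\kappa T)^2=:\alpha<1.
\]
So $\E_ie^{b|Q^q(T)|}\le\alpha e^{b|q|}+e^{b(nL+\kappa T)}$ for every $q$. Iteration gives \eqref{eq_drift}.
\end{proof}

Part (i) is a max-flow min-cut identity for a fixed feedback policy. If $A<C$, then for some finite $T$ and $L$ each start $L\bfe_k$ discharges more than $AT$ on average. If $A>C$, then for some finite $T$ some set of servers receives more than its mean capacity, whatever the initial queues are.

Theorem~\ref{thm_C} leaves open the case $A=C$, and does not say whether the initial condition is forgotten. The latter depends on whether additional traffic can be observed in the total outflow:
\begin{equation}
\text{if $q\le q'$ and $q\ne q'$, then $|Y^q(t)|\ne|Y^{q'}(t)|$ for some signal and some $t$.}
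\tag{O}\label{eq_O}
\end{equation}
This condition is deterministic and does not involve $\Lambda$.

\begin{thm}
\label{thm_weak}
For every PDQ system, the following are equivalent:
\begin{enumerate}[(a)]
\item the system is weakly stable;
\item it has exactly one invariant probability measure;
\item $A<C$ and \eqref{eq_O} holds.
\end{enumerate}
In particular, stability implies the strict inequality $A<C$.
\end{thm}

\begin{proof}
\noindent\underline{(a) implies (b)}: The limit is invariant by the Feller property. Any invariant probability measure equals it, by dominated convergence.

\noindent\underline{(b) implies (c)}: Let $\mu$ be the invariant measure, and let $(I,Z)$ be the stationary process with law $\mu$. Consider a solution $Q$ driven by $I$ whose initial value is a function of $Z(0)$, possibly constant. Since $|Q(t)-Z(t)|\le|Q(0)-Z(0)|$, the laws of $(I(t),Q(t))$ are tight. Every limit point of their time averages is invariant, so these averages converge to $\mu$. Testing against $e^{-|q|}$, we see that two such solutions cannot satisfy
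\begin{equation}
|Q'(t)|=|Q(t)|+\varepsilon\quad\text{for all $t$, almost surely,}
\label{eq_shift}
\end{equation}
with a constant $\varepsilon>0$. A pair violating \eqref{eq_O} would satisfy \eqref{eq_shift}, so \eqref{eq_O} holds.

Now fix $k$. The variable $|Z(T)|-|Z(0)|$ is bounded and is a difference of identically distributed variables. Truncating both and using dominated convergence shows that its mean is zero. Hence $\E|Y^{Z(0)}(T)|=AT$. The solutions from $Z(0)$ and $Z(0)+\bfe_k$ do not satisfy \eqref{eq_shift}. So, by \eqref{eq_cons}, there are $T,\delta>0$ with
\[
\E|Y^{Z(0)+\bfe_k}(T)|=(A+\delta)T.
\]
Let $L\ge1+2\kappa JT$. The solution from $Z(0)+L\bfe_k$ dominates $Z(t)$, and its $k$-th coordinate exceeds $Z_k(t)$ by at least $L-2\kappa t$. It therefore dominates $Z(t)+\bfe_k$ for $t\le JT$. In block $\ell$ it discharges at least as much as the solution restarted from $Z(\ell T)+\bfe_k$. By stationarity,
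\[
\E|Y^{Z(0)+L\bfe_k}(JT)|\ge(A+\delta)JT.
\]
By \eqref{eq_cons}, removing $Z(0)$ from the initial state lowers this discharge by at most $\min\{|Z(0)|,\kappa JT\}$. Thus
\[
\Cl_{\{k\}}(JT)\ge A+\delta-\E\min\Big\{\frac{|Z(0)|}{JT},\,\kappa\Big\}.
\]
Letting $J\to\infty$ gives $C_{\{k\}}\ge A+\delta$. Since $k$ was arbitrary, $A<C$.

\noindent\underline{(c) implies (a)}: By \eqref{eq_drift} and the speed bound, the laws of $Q^q(t)$, $t\ge0$, are tight. By the Feller property, an invariant probability measure exists. Fix $q$ and the initial mode, and let $\Delta(t)=|Q^q(t)-Q^0(t)|$, which is non-increasing. Define
\[
f(i,x,y)=\int_0^\infty e^{-s}\,\E_i\big[|x-y|-|Q^x(s)-Q^y(s)|\big]\,ds.
\]
This function is continuous and non-negative. It is positive when $x\le y$ and $x\ne y$, by \eqref{eq_O}, \eqref{eq_cons} and Lemma~\ref{lem_path}(b),(c). The Markov property gives
\[
\E_if(I(t),Q^0(t),Q^q(t))=\int_0^\infty e^{-s}\,\E_i[\Delta(t)-\Delta(t+s)]\,ds\longrightarrow0.
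\]
On each compact set $\{x\le y,\ |y|\le M,\ |y-x|\ge\varepsilon\}$, $f$ is bounded away from zero. Hence
\[
\limsup_{t\to\infty}\PP_i\{\Delta(t)\ge\varepsilon\}\le\sup_t\PP_i\{|Q^q(t)|>M\}.
\]
Letting $M\to\infty$ shows that $\Delta(t)\to0$ in probability, and so almost surely. Thus any two solutions driven by the same mode path approach each other.

Finally, couple the process from $(i,q)$ with a stationary copy, by running the modes independently until they meet and together afterwards. By the strong Markov property, the distance between the two states tends to zero. This gives weak stability.
\end{proof}

We turn to convergence in total variation. The nominal-mode condition of \cite{ja} is
\begin{equation}
\text{there is a mode $j$ with $v_k(j,0)<0$ for all $k$.}
\tag{N}\label{eq_N}
\end{equation}
As an alternative, we may ask that the fluctuations be nondegenerate:
\begin{equation}
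\begin{gathered}
\text{for each $q$, the vectors $v(i,q)$, $i\in\I$, affinely span $\real^n$,}\\
\text{and there is a mode $j$ with $v_k(j,q)<\max_iv_k(i,q)$ for all $k$.}
\end{gathered}
\tag{R}\label{eq_R}
\end{equation}
If $\phi$ does not depend on the mode, then \eqref{eq_R} involves neither the policy nor the demand. It says that the $u^i$ affinely span $\real^n$ and that, in some mode, no server is at its worst capacity. This holds when the capacities are independent and non-constant. It also holds for Lebesgue-almost all capacities when $m>n$: they then span, and in the absence of ties at most $n$ modes are worst for some server.

\begin{thm}
\label{thm_TV}
Suppose that \eqref{eq_N} or \eqref{eq_R} holds. Then the PDQ system is stable if and only if $A<C$, and in that case it is exponentially stable.
\end{thm}

We use Harris' theorem in the form of \cite[Theorem 1.2]{hm}. Let $P$ be a Markov kernel, $V\ge0$ a function, $\alpha\in(0,1)$ and $K\ge0$. Suppose that:
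\begin{enumerate}[(A)]
\item for some $R>2K/(1-\alpha)$ and some nonzero measure $\nu$, $P(x;\cdot)\ge\nu$ whenever $V(x)\le R$;
\item $PV\le\alpha V+K$.
\end{enumerate}
Then $P$ has a unique invariant probability measure $\mu$, and $\|P^\ell(x;\cdot)-\mu\|_{\mathrm{TV}}\le B(1+V(x))e^{-c\ell}$ for some $B,c>0$.

Condition (B) is supplied by \eqref{eq_drift}. The difficulty lies in (A), since under \eqref{eq_R} the system may never empty. Call a set $\Gamma\subseteq\Q$ \emph{invariant} if it is closed and nonempty, and no solution leaves it under any signal. Call it \emph{minimal} if it has no proper invariant subset. By Lemma~\ref{lem_path}(b), the closure of the set reachable from a point is invariant. So the set reachable from any point of a minimal set is dense in that set. Following \cite{bhs}, call $x$ a \emph{Doeblin point} if there are a mode $i_0$, numbers $\rho,t_0>0$ and a nonzero measure $\nu$ with
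\begin{equation}
P_{t_0}((i_0,q);\cdot)\ge\nu\qquad\text{for all $q\in\Q$ with $|q-x|<\rho$.}
\label{eq_doeb}
\end{equation}

\begin{lem}
\label{lem_global}
If $A<C$, then minimal sets exist. If in addition some minimal set contains a Doeblin point, then the system is exponentially stable.
\end{lem}

\begin{proof}
By \eqref{eq_drift}, every invariant set meets the compact set $\{e^{b|q|}\le K+1\}$. A chain of invariant sets therefore has nonempty intersection, and Zorn's lemma gives a minimal set.

Let $x$ be a Doeblin point in a minimal set $\Gamma$, and put $\chi(q)=\inf_{\sigma,t}|Q^{q,\sigma}(t)-x|$. This function is $1$-Lipschitz and vanishes on $\Gamma$. Also $\chi(q)\le\chi(q')$ whenever $q'$ is reachable from $q$. Taking $q=x$ in \eqref{eq_doeb} shows that $\nu$ is carried by $\I\times\Gamma$. So every $q$ with $|q-x|<\rho$ can reach $\Gamma$, and has $\chi(q)=0$. Consequently $\chi$ takes no value in $(0,\rho)$. Since $\Q$ is connected, $\chi\equiv0$.

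Let $D=\{i_0\}\times\{q:|q-x|<\rho/2\}$. By Lemma~\ref{lem_path}(b),(c), for each $(i,q)$ there is a rational $t$ with $P_t((i,q);D)>0$. So every invariant probability measure charges $D$, and by \eqref{eq_doeb} dominates a positive multiple of $\nu$. Two distinct invariant probability measures would yield two mutually singular ones, namely the normalized positive and negative parts of their difference. Hence the invariant measure $\mu$, which exists by \eqref{eq_drift}, is unique. By Theorem~\ref{thm_weak}, the system is weakly stable.

Let $V(i,q)=e^{b|q|}$ and $R>2K/(1-\alpha)$, with the constants of \eqref{eq_drift}. Take a finite $\rho/2$-net of $\{q:e^{b|q|}\le R\}$. Since $D$ is open, for all large $t$ we have $P_t((i,q);D)\ge\mu(D)/2$ for every mode $i$ and net point $q$. Lemma~\ref{lem_path}(b) and \eqref{eq_doeb} then give
\[
P_{t+t_0}((i,q);\cdot)\ge\tfrac12\mu(D)\,\nu\qquad\text{whenever }V(i,q)\le R.
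\]
Choose $t+t_0=JT$ with $J$ large. The kernel $P_{JT}$ satisfies (A) and (B). The resulting bound extends to all times, because the total variation distance to $\mu$ is non-increasing.
\end{proof}

Doeblin points are usually obtained by varying the switching times, under bracket conditions on smooth vector fields \cite{bh,blmz}. Our dynamics are neither smooth nor invertible. The next lemma uses the same idea on a face of $\Q$, and needs only Lipschitz dependence on the switching times.

\begin{lem}
\label{lem_local}
Let $S\subseteq\N$ have $d\ge1$ elements, and let $i_1,\ldots,i_d,j$ be distinct modes. Let $\Z\subset(0,\infty)^d$ be a compact box and $\tau>\max_{z\in\Z}|z|$. Let $\sigma_z$ spend times $z_1,\ldots,z_d$ in $i_1,\ldots,i_d$ and then remain in $j$, and put $F(z)=Q^{x,\sigma_z}(\tau)$. Suppose that:
\begin{enumerate}[(i)]
\item $F_h(z)=0$ and $v_h(j,F(z))<0$ for all $h\notin S$ and $z\in\Z$;
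\item there are $\delta>0$ and a ball $U\subset\real^S$ of positive radius such that $G(\Z)\supseteq U$ for every continuous $G:\Z\to\real^S$ with $\sup|G-F_S|\le\delta$.
\end{enumerate}
Then $x$ is a Doeblin point.
\end{lem}

\begin{proof}
By compactness there are $c>0$ and $\zeta\in(0,\delta]$ such that $v_h(j,\cdot)\le-c$ within distance $\zeta$ of $F(\Z)$, for all $h\notin S$. Put $s=\zeta/(2\kappa)$ and $\zeta'=\min\{\zeta/2,cs\}$. A solution in mode $j$ that starts within $\zeta'$ of $F(z)$ stays within $\zeta$ of $F(z)$ for time $s$. At the end of that time, its queues outside $S$ are empty.

Choose a walk in the transition graph that starts at $i_1$, visits $i_2,\ldots,i_d$ in order, and ends at $j$. Let $z$ be the holding times at these $d$ designated visits. Let $y$ be the vector, possibly empty, of the other holding times before the final visit. Consider the event that the chain follows this walk with $z\in\Z$ and $|y|\le y_0$, and then stays in $j$ until time $\tau+s$. Here $y_0,\rho>0$ are chosen so that
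\[
\max_{z\in\Z}|z|+y_0<\tau,\qquad\rho+2\kappa dy_0<\zeta'.
\]
On this event $(z,y)$ has a sub-probability density bounded below by a positive constant, and the mode path differs from $\sigma_z$ for a time at most $dy_0$.

Fix $y$ and an initial point $q$ with $|q-x|<\rho$. By Lemma~\ref{lem_path}(b), the queue vector at time $\tau$ is within $\zeta'$ of $F(z)$. So at time $\tau+s$ the queues outside $S$ are empty, and those in $S$ form a vector $G(z)$ with $|G(z)-F_S(z)|\le\delta$. Again by Lemma~\ref{lem_path}(b), $G$ is Lipschitz, with a constant $K'$ independent of $q$ and $y$. By (ii), each Borel set $E\subseteq U$ equals $G(G^{-1}(E))$. Hence
\[
\Leb(G^{-1}(E))\ge(K')^{-d}\,\Leb(E).
\]
Integrating over $y$ proves \eqref{eq_doeb} with $i_0=i_1$ and $t_0=\tau+s$. The measure $\nu$ is a multiple of $d$-dimensional Lebesgue measure on $\{j\}\times\{q:q_S\in U,\ q_{S^c}=0\}$.
\end{proof}

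\begin{proof}[Proof of Theorem~\ref{thm_TV}]
Necessity follows from Theorem~\ref{thm_weak}. Let $A<C$, and let $\Gamma$ be a minimal set. By Lemma~\ref{lem_global}, it suffices to find a Doeblin point in $\Gamma$.

\emph{Case I: \eqref{eq_N} holds.} We use the draining argument of \cite{ja}. Let $\varepsilon=-\max_kv_k(j,0)>0$. For $q\ne0$ we have $r(j,q)\ge r(j,0)=\phi(j,0)$, and some server works at capacity, so $|r(j,q)|\ge A+\varepsilon$. In mode $j$ the system therefore empties by time $|q|/\varepsilon$ and stays empty. Hence $0\in\Gamma$, and \eqref{eq_doeb} holds at $x=0$ with $i_0=j$, $\rho=\varepsilon$, $t_0=1$, and $\nu$ a multiple of the point mass at $(j,0)$.

\emph{Case II: \eqref{eq_R} holds.} Choose $x\in\Gamma$ with the largest number $d$ of positive coordinates, and let $S$ be the set of these coordinates. Then $v_h(i,x)\le0$ for all $i$ and all $h\notin S$. Otherwise a short stay in mode $i$ would give a point of $\Gamma$ with more positive coordinates. So the mode $j$ given by \eqref{eq_R} at $x$ satisfies $v_h(j,\cdot)\le-c<0$ near $x$, for some $c$ and all $h\notin S$. If $d=0$, this gives \eqref{eq_N} and Case I applies.

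Let $d\ge1$. By the spanning condition there are modes $i_1,\ldots,i_d$ such that the matrix $H$ with columns $v_S(i_\ell,x)-v_S(j,x)$ is invertible. We apply Lemma~\ref{lem_local} with
\[
\Z=[\varepsilon,3\varepsilon]^d,\qquad\tau=\big(3d(1+\kappa/c)+1\big)\varepsilon,
\]
where $\varepsilon$ is small. Up to time $\tau$ the solutions stay within $O(\varepsilon)$ of $x$, so the queues in $S$ stay positive. Each other queue is at most $3d\kappa\varepsilon$ when mode $j$ begins, and then drains at rate at least $c$. This gives (i).

By continuity of $v$, uniformly on $\Z$,
\[
F_S(z)=F^0(z)+o(\varepsilon),\qquad F^0(z):=x_S+\tau v_S(j,x)+Hz.
\]
Put $\delta=\varepsilon/(3\|H^{-1}\|)$, with the operator norm induced by $|\cdot|$, and take $\varepsilon$ so small that the error term is at most $\delta$. Let $z^0$ be the center of $\Z$, and let $U$ be the ball of radius $\delta$ about $F^0(z^0)$. For $G$ as in (ii) and $w\in U$, consider the continuous map
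\[
z\mapsto z-H^{-1}(G(z)-w)=z^0-H^{-1}\big(G(z)-F^0(z)+F^0(z^0)-w\big).
\]
Its values are within $\varepsilon$ of $z^0$, so it maps $\Z$ into itself. Brouwer's theorem gives a point $z$ with $G(z)=w$. This proves (ii).
\end{proof}

We next show that Theorems~\ref{thm_weak} and~\ref{thm_TV} contain both stability conditions of \cite{ja}. In the notation of that paper, let
\[
\varphi_{hk}^i=\lim_{L\to\infty}\phi_h(i,L\bfe_k),\qquad
R^i_{\min}=\min_k\Big(u^i_k+\sum_{h\ne k}\min\{u_h^i,\varphi^i_{hk}\}\Big).
\]
The necessary condition there is $\sum_i\sfp_i\varphi^i_{kk}\le\bar u_k$ for all $k$. The sufficient condition is \eqref{eq_N} together with the existence of positive $a^1,\ldots,a^m,b$ that solve the BMI
\begin{equation}
b(A-R^i_{\min})a^i+\sum_{j}\lambda_{ij}(a^j-a^i)\le-1,\qquad i\in\I.
\label{eq_BMI}
\end{equation}

\begin{prp}
\label{prp_compare}
Every PDQ system satisfies
\[
\sum_i\sfp_iR^i_{\min}\le C\le A+\min_k\Big(\bar u_k-\sum_i\sfp_i\varphi^i_{kk}\Big).
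\]
If \eqref{eq_BMI} is feasible, then $A<\sum_i\sfp_iR^i_{\min}$.
\end{prp}

\begin{proof}
Up to time $T$, the solution from $L\bfe_k$ dominates $(L-\kappa T)\bfe_k$. Since $r$ is monotone, letting $L\to\infty$ gives $\Cl_{\{k\}}(T)\ge\sum_i\sfp_iR^i_{\min}$. Since $\phi_k(i,q)\ge\varphi^i_{kk}$, we have $\Cu_{\{k\}}(T)\le\bar u_k+A-\sum_i\sfp_i\varphi^i_{kk}$, and Theorem~\ref{thm_C}(i) gives the upper bound.

For the last claim, multiply \eqref{eq_BMI} by $\sfp_i/a^i$ and sum over $i$. It suffices to note that, because $\sfp\Lambda=0$,
\[
\sum_{i,j}\sfp_i\lambda_{ij}\Big(\frac{a^j}{a^i}-1\Big)\ge\sum_{i,j}\sfp_i\lambda_{ij}(\log a^j-\log a^i)=0.\qedhere
\]
\end{proof}

\begin{rem}
Theorem~\ref{thm_TV} gives no formula for the rate $c$. The value $c=1/(2\max_ia^i)$ stated in \cite{ja} cannot be retained in general. If $A<R^i_{\min}$ for all $i$, then \eqref{eq_BMI} is solved by any constant vector $a$, however small, with $b$ large. Yet for $m\ge2$ the mode process alone converges at a finite exponential rate.
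\end{rem}

For real-analytic policies, which include logit routing, the threshold alone decides weak stability.

\begin{prp}
\label{prp_analytic}
Suppose that each $\phi(i,\cdot)$ is real-analytic on an open set containing $\Q$. Then the system is weakly stable if and only if $A<C$.
\end{prp}

\begin{proof}
By Theorem~\ref{thm_weak}, we must show that $A<C$ implies \eqref{eq_O}. Suppose not. Among the pairs $x\le y$, $x\ne y$, that violate \eqref{eq_O}, choose one for which $S=\{k:x_k<y_k\}$ is largest. Fix a signal, omit it from the notation, and let $x(t),y(t)$ be the two solutions. Their discharge rates are ordered and have equal sums, so $r(x(t))=r(y(t))$ almost everywhere. By concatenating signals, we see that the pair $x(t),y(t)$ also violates \eqref{eq_O}, for each $t$.

Put $\Delta=y-x$. By monotonicity and local Lipschitz continuity of $\phi$, on each bounded time interval $\dot\Delta_k=\phi_k(y)-\phi_k(x)\ge-K'\Delta_k$ for some $K'$. So $\Delta_k$ stays positive for $k\in S$. By the choice of $S$, $\Delta_h$ stays zero for $h\notin S$. For almost every $t$ we conclude that
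\[
r_S(x(t))=r_S(y(t))=u_S,\qquad\phi_h(x(t))=\phi_h(y(t))\quad(h\notin S).
\]
For $h\notin S$, monotonicity makes $\phi_h$ constant on the box between $x(t)$ and $y(t)$. By analyticity, it is constant on the whole slice $\{q\in\Q:q_{S^c}=x_{S^c}(t)\}$. So is $|\phi_S|=A-|\phi_{S^c}|$.

Let $z(t)\ge x(t)$ be the solution from $x+L\bfe_S$. Then, almost everywhere,
\[
|\phi_S(z)|\ge|\phi_S(z_S,x_{S^c})|=|\phi_S(x)|,\qquad r_S(z)\le u_S=r_S(x).
\]
So $|z_S|-|x_S|$ is non-decreasing, and $|z(t)|\ge L$ for all times and all signals. For large $L$ this contradicts \eqref{eq_drift}.
\end{proof}

In general $C$ is given only by the limits above. The cut formula yields a closed form when the limiting inflow to a saturated set does not depend on the other queues.

\begin{prp}
\label{prp_closed}
Suppose that $\varphi^i_S=\lim_{L\to\infty}|\phi_S(i,q+L\bfe_S)|$ is independent of $q$, for all $i$ and all nonempty $S$. Then
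\[
C=A+\min_{S\ne\emptyset}\Big(|\bar u_S|-\sum_i\sfp_i\varphi_S^i\Big).
\]
\end{prp}

\begin{proof}
Along the solution from $L\bfe_S$, up to time $T$, the value of $|\phi_S(i,\cdot)|$ lies between its values at $(L+\kappa T)\bfe_S$ and at $(L-\kappa T)\bfe_S+\kappa T\bfe_{S^c}$. Both tend to $\varphi_S^i$. Hence $\Cu_S(T)=|\bar u_S|+A-\sum_i\sfp_i\varphi^i_S$ for every $T$, and Theorem~\ref{thm_C}(i) applies.
\end{proof}

\section{Illustrative examples}
\label{sec_ex}

We first measure the gain over the BMI in a large network. We then return to the two-server networks of \cite{ja}.

\subsection{An $n$-server network}

Consider the logit policy
\[
\phi_k(q)=\frac{A\exp(\gamma_k-\beta_kq_k)}{\sum_h\exp(\gamma_h-\beta_hq_h)},
\]
with $\beta_k>0$ and $\bar u_k>0$ for all $k$. Here $\varphi_S^i=0$ for $S\ne\N$, and $\varphi^i_{\N}=A$. Proposition~\ref{prp_closed} gives $C=\min\{A+\min_k\bar u_k,\,|\bar u|\}$. By Proposition~\ref{prp_analytic}, the system is weakly stable if and only if
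\[
A<\bar u_1+\cdots+\bar u_n.
\]
Under \eqref{eq_N} or \eqref{eq_R}, the same inequality is equivalent to exponential stability.

For instance, let $n\ge3$ and $\gamma_1=\cdots=\gamma_n$, and let the capacities switch independently between $0$ and $1$ at rate $1$. Then \eqref{eq_R} holds, so the system is stable exactly when $A<n/2$. On the other hand, $\varphi^i_{hk}=A/(n-1)$ for $h\ne k$. In a mode with $N<n$ working servers, taking $k$ to be a failed server gives $R^i_{\min}\le NA/(n-1)$. When all servers work, $R^i_{\min}\le1+A$. Hence
\[
\sum_i\sfp_iR^i_{\min}\le\frac{nA}{2(n-1)}+2^{-n}\le\frac34A+2^{-n}.
\]
By Proposition~\ref{prp_compare}, the BMI is infeasible unless $A<2^{2-n}$.

\subsection{Two-server networks}

The examples of \cite{ja} have $A=1$, all transition rates equal to $1$, and $u_2^i=0.7$ in every mode. The capacity of server $1$ takes the values $1.2,\,0.2$ (two modes) or $1.2,\,0.7,\,0.2$ (three modes). Thus $\bar u_1=\bar u_2=0.7$, and \eqref{eq_R} fails. Both queue-responsive policies considered there have the form
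\[
\phi_1(q)=g(\beta_2q_2-\beta_1q_1),\qquad\phi_2=1-\phi_1,\qquad\beta_1,\beta_2\ge0.
\]
Piecewise-affine routing has $g(s)=\min\{1,(\theta_1+s)^+\}$, and logit routing has $g(s)=1/(1+e^{\gamma_2-\gamma_1-s})$. Put $\theta=g(0)$. When $\beta_2=0$, queue $1$ evolves on its own, and we let $\Theta\le\theta$ be its long-run mean discharge rate. By \eqref{eq_cons}, $\Theta$ does not depend on the initial state. Table~\ref{tab} gives the exact conditions for both networks and both policies.

\begin{table}[h]
\centering
\caption{Necessary and sufficient conditions (two servers).}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
$\beta_1$&$\beta_2$&Weakly stable&Stable (exponentially)\\ \hline
$=0$&$=0$&$0.3<\theta<0.7$&$0.3<\theta<0.7$\\
$=0$&$>0$&$\theta<0.7$&$0.3<\theta<0.7$\\
$>0$&$=0$&$\Theta>0.3$&$\Theta>0.3$\\
$>0$&$>0$&always&always\\ \hline
\end{tabular}
\end{table}

\subsubsection{The threshold}

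If $\beta_k>0$, saturating server $k$ sends the whole demand to the other server, so $C_{\{k\}}=1.4$. If $\beta_1=0$, queue $2$ started empty discharges at the constant rate $\min\{0.7,1-\theta\}$, so $C_{\{1\}}=0.7+\min\{0.7,1-\theta\}$. If $\beta_2=0$, then $C_{\{2\}}=0.7+\Theta$, and $\Theta=\min\{0.7,\theta\}$ if also $\beta_1=0$. So the third column of Table~\ref{tab} is the condition $A<C$.

Condition \eqref{eq_N} holds exactly when $\theta>0.3$. If $\beta_2=0$ and $\theta\le0.3$, then $C\le A$. Theorems~\ref{thm_weak} and~\ref{thm_TV} therefore settle every case except $\beta_2>0$, $\theta\le0.3$.

\subsubsection{The case without a nominal mode}

Let $\beta_2>0$ and $\theta\le0.3$, so that $A<C$. Let $x=(0,x_2)$, where $x_2\ge0$ is the unique solution of $g(\beta_2x_2)=0.3$. In the mode with $u_1=1.2$, queue $1$ drains at rate at least $0.2$, and afterwards $\dot Q_2=0.3-g(\beta_2Q_2)$. So every solution tends to $x$ in this mode. Hence \eqref{eq_O} holds by \eqref{eq_cons}, the system is weakly stable, and $x$ lies in every minimal set.

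If $\beta_1=0$, then $\dot Q_2=0.3-g(\beta_2Q_2)$ in every mode. Distinct solutions of this Lipschitz equation never meet. Different values of $Q_2(0)$ thus give mutually singular laws at all times, and the system is not stable. This shows that Theorem~\ref{thm_TV} needs some hypothesis besides $A<C$.

If $\beta_1>0$, apply Lemma~\ref{lem_local} at $x$ with $S=\{2\}$ and $\tau=6$. Let $i_1$ be the mode with $u_1=0.2$, and $j$ the mode with $u_1=1.2$. For $z\in[0,1]$, queue $1$ reaches at most $0.8$ and is empty by time $5$, so (i) holds. Also, for some $K'$,
\[
\dot Q_2\ge0.3-g(\beta_2Q_2-\beta_1Q_1)\ge-K'(Q_2-x_2)^+.
\]
So $Q_2\ge x_2$, and once this inequality is strict it remains strict. For $z=1$ it does become strict. Indeed, $v_1(i_1,x)=0.1$ makes $Q_1$ positive, and the middle expression is positive when $Q_2=x_2$ and $Q_1>0$. Thus $F_2(1)>x_2=F_2(0)$. Choose $z_0\in(0,1)$ with $F_2(z_0)<F_2(1)$, and let $\Z=[z_0,1]$. The intermediate value theorem gives (ii). By Lemma~\ref{lem_global}, the system is exponentially stable.

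\subsubsection{An explicit boundary}

Take two modes and piecewise-affine routing, with $\beta_1=1$, $\beta_2=0$ and $0.2<\theta_1\le1$. Put $w=1.2-\theta_1$. On $(0,1-w)$, queue $1$ has drift $-(w+q)$ in the high mode and $1-w-q$ in the low mode. Its balance equations are solved, up to normalization, by the density $1-w-q$ in the high mode, the density $w+q$ in the low mode, and an atom $w(1-w)$ at $0$ in the high mode. The atom has probability $w/(1+w)$, and the unused capacity there is $w$. Hence $\Theta=0.7-w^2/(1+w)$, and the system is stable if and only if
\[
\theta_1>1-\sqrt{11}/5\approx0.337.
\]
The two-mode criterion of \cite{ja} gives $\theta_1>0.4$ here, and the necessary condition gives $\theta_1\ge0.3$. The true boundary lies strictly between them. In particular, the entry $\theta_1>0.3$, listed as sufficient for this case in Table~1 of the arXiv version of \cite{ja}, needs correction.

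\end{document}
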